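# The radius of a strong minimum in variational problems with small delay in the presence of degeneracy at zero delay

Claude

*Autonomous unpublished manuscript*

*We study variational problems with delay $h$ in which the zero function is an extremal for every $h$, and the Weierstrass condition degenerates at $h=0$ on a finite set of velocities. We assume that the integrand is coercive, that along the extremal it grows at least quadratically with the distance to this set and with the difference between the current and delayed velocities, and that the second variation at $h=0$ is positive definite. Then the extremal is a strong local minimum for all small $h>0$, even if the known equality-type necessary condition rejects it at $h=0$. We determine exactly when the radius $\delta(h)$ of the neighbourhood of minimality has order $h$. We also find $\lim\delta(h)/h$ when at most two nonzero degenerate velocities take part in vanishing positive combinations; the formula can fail without this restriction. For a class of scalar autonomous problems in which the equality-type condition holds, we obtain the laws $\delta(h)\sim Ch^{1/k}$ with explicit constants. An example shows that every exponent $1/k$ occurs.*

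## 1. Introduction and statement of the problem

Let $I=[0,T]$ and $0<h<T$. We deal with the family of vector problems

$$S_h(x)=\int_0^T L\big(t,x(t),x(t-h),\dot x(t),\dot x(t-h)\big)\,dt\to\min, \tag{1.1}$$

$$x(t)=0,\quad t\in[-h,0],\qquad x(T)=0. \tag{1.2}$$

The integrand $L(t,x,y,v,w)$ is of class $C^2$ on $I\times(\mathbb R^n)^4$ and does not depend on $h$. Piecewise smooth functions satisfying (1.2) are called admissible. Put

$$\ell(t,x,v)=L(t,x,x,v,v),\qquad W(t,v,w)=L(t,0,0,v,w).$$

Thus $\ell$ is the integrand of the problem with $h=0$. Let $q(t,\cdot,\cdot)$ be the second-order Taylor polynomial of $\ell(t,\cdot,\cdot)$ at the origin. We write $\|\cdot\|$ for the uniform norm and $\|\cdot\|_1,\|\cdot\|_2$ for the norms of $L_1(I),L_2(I)$. Integrals without limits are taken over $I$, and $c,C$ denote positive constants that may change from line to line.

The following assumptions are in force throughout.

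**(H1)** $L$ and its gradient in $(x,y,v,w)$ vanish at the points $(t,0,0,0,0)$.

**(H2)** There is a finite set $Z=\{\xi_0=0,\xi_1,\dots,\xi_p\}\subset\mathbb R^n$, $p\ge1$, such that
$$W(t,\xi_i,\xi_i)=0,\qquad W(t,v,w)\ge c\big(|v-w|^2+\operatorname{dist}^2(v,Z)\big).$$

**(H3)** $L\ge c(|v|^2+|w|^2)-C$ whenever $|x|,|y|\le c$.

**(H4)** $\int q(t,u,\dot u)\,dt\ge c\|\dot u\|_2^2$ for all $u\in H^1_0(I,\mathbb R^n)$.

We call the points $\xi_i$ *wells* and put $F_i(t)=\ell_x(t,0,\xi_i)$, so that $F_0=0$. A typical function satisfying (H2) is $|v-w|^2+\prod_i|v-\xi_i|^2$. Assumption (H4) is the usual positivity of the second variation at $h=0$.

By (H1), the function $\bar x=0$ is an extremal for every $h$, and $S_h(0)=0$. Its *radius* is

$$\delta(h)=\inf\{\|x\|:\ x\text{ is admissible},\ S_h(x)<0\},\qquad \inf\emptyset=\infty. \tag{1.3}$$

In other words, $\delta(h)$ is the size of the largest neighbourhood in which $\bar x$ gives a strong minimum.

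The following known facts form the background of the paper.

(a) For a fixed delay, necessary conditions and conjugate points were studied in [3, 4]. Mardanov, Melikov and Hajiyeva [1] treated the case where the Weierstrass condition degenerates. Along $\bar x$, the Weierstrass condition of [1] reads
$$W(t,\xi,0)+W(t+h,0,\xi)\ge0,$$
with the second term omitted for $t>T-h$. Under (H2) it is strict for all $\xi\ne0$ and all $h>0$.

(b) For $h=0$ the Weierstrass function is $W(t,\xi,\xi)$, which vanishes on $Z$ at every $t$. Suppose that $Z$ contains two vectors
$$\xi_1=\eta,\qquad \xi_2=\frac{\lambda}{\lambda-1}\,\eta,\qquad \lambda\in(0,1). \tag{1.4}$$
By [2] (see also [1, Theorem 5.1]), $\bar x$ can be a strong local minimum at $h=0$ only if
$$M(t):=m(t)^T\eta\equiv0,\qquad\text{where } m=\lambda F_1+(1-\lambda)F_2. \tag{1.5}$$

(c) In the theory of phase transitions, a small surface energy can create local minimizers [5, 6, 7]. The cost of passing from one well to another is given there by an optimal profile problem; see [8] and, for discrete chains, [9].

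In [1, Section 7] the case $h=0$ is identified with the classical problem. Facts (a) and (b) show that the passage to this case can be singular, and they suggest a question which, to our knowledge, has not been asked. *Can an extremal rejected by (1.5) become a strong minimum when an arbitrarily small delay is introduced? If so, how large is its radius?*

The aim of the paper is to answer this question under (H1)–(H4). We prove that $\delta(h)\ge ch$ for small $h$. Moreover, $\delta(h)=O(h)$ exactly when a certain functional without delay takes a negative value, and this happens whenever (1.5) is violated. If the nonzero wells are just the vectors (1.4), and in a somewhat more general case, we find the limit of $\delta(h)/h$. For autonomous integrands with these wells, with $m\neq 0$, and satisfying two explicit inequalities, the result is

$$\delta(h)\sim\frac{\sigma}{T|m|}\,h,$$

where $\sigma$ is the mean cost of passing from the well $0$ to the wells (1.4). So the vector $m$ behind the condition (1.5) also measures the radius. For scalar autonomous problems with these wells, in which (1.5) and a strict inequality of Kelley type hold, we find the slower laws $\delta(h)\sim Ch^{1/k}$.

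The paper is organized as follows. Section 2 introduces the limit quantities. In Section 3 we construct special variations and compute the increment of the functional on them. In Section 4 we estimate the increment on arbitrary variations. Sections 5 and 6 contain the main results, Theorems 5.1, 5.2 and 6.1. Section 7 gives two examples and a discussion.

## 2. Transition costs, the limit functional and two lemmas

The integrand couples the velocities at the points $t,t+h,t+2h,\dots$; splitting a delay problem along such progressions is a standard device [10]. In the spirit of [9], we define the cost of a transition from $\xi_i$ to $\xi_j$ by minimizing over finite chains:

$$d_{ij}(t)=\inf\Big\{\sum_{l=1}^{\nu}W(t,v_l,v_{l-1}):\ \nu\ge1,\ v_0=\xi_i,\ v_\nu=\xi_j\Big\}. \tag{2.1}$$

These numbers satisfy the triangle inequality. If $i\ne j$, every chain has a step whose ends have different nearest wells, so $d_{ij}\ge c$ by (H2).

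The functions $d_{ij}$ are continuous. Indeed, nearly optimal chains stay in a fixed ball. The difference $W(t,\cdot)-W(t',\cdot)$ vanishes with its gradient at the points $(\xi_i,\xi_i)$. Hence, by Taylor's formula and (H2), it is $o(1)W(t,\cdot)$ on that ball, uniformly as $t-t'\to0$.

Let $e_1,\dots,e_p$ be the standard basis of $\mathbb R^p$ and $e_0=0$. For $b\in\mathbb R^p$ define the transport cost

$$D(t,b)=\min\Big\{\sum_{i\ne j}d_{ij}(t)\pi_{ij}:\ \pi_{ij}\ge0,\ \sum_{i\ne j}\pi_{ij}(e_j-e_i)=b\Big\}. \tag{2.2}$$

It is convex and positively homogeneous in $b$, and $c|b|\le D(t,b)\le C|b|$. It is continuous in $t$, uniformly for $|b|\le 1$. For a Lipschitz function $a:I\to[0,\infty)^p$ put

$$V(a)=D(0,a(0))+\int D(t,\dot a)\,dt,\qquad\text{so that}\quad \|a\|+\|\dot a\|_1\le CV(a). \tag{2.3}$$

If $W$ does not depend on $t$, the inequality $d_{ij}\ge d_{0j}-d_{0i}$ gives

$$V(a)\ge\sum_i d_{0i}\,a_i(t)\quad\text{for all }t\in I, \tag{2.4}$$

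with equality for constant $a$. Here and below $\sum_i$ runs over $i=1,\dots,p$.

For $u\in H_0^1(I,\mathbb R^n)$ define

$$\Omega(u,a)=\int\Big[q\Big(t,u,\dot u-\sum_i a_i\xi_i\Big)+\sum_i a_iF_i^Tu\Big]dt. \tag{2.5}$$

This is a second variation of the relaxed problem with $h=0$, in which $a_i$ is the weight of the velocity $\xi_i$; compare [11]. The expression is continuous on $H^1_0\times L_2$. Finally, let

$$\rho_*=\inf\Big\{\frac{\|u\|\,V(a)}{-\Omega(u,a)}:\ u\in H_0^1,\ a\ge0\text{ Lipschitz},\ \Omega(u,a)<0\Big\}. \tag{2.6}$$

Thus $\rho_*=\infty$ means that $\Omega\ge0$ on all such pairs.

**Lemma 2.1.** *We have $\rho_*>0$. Consequently, for all $u\in H_0^1$ and all Lipschitz $a\ge0$,*

$$-\Omega(u,a)\le\rho_*^{-1}\|u\|\,V(a). \tag{2.7}$$

**Proof.** By (H2), $q(t,0,r)\ge c|r|^2$, and hence $q(t,u,r)\ge-C|u|^2$. By (H4),
$$\Omega(u,a)\ge c\|\dot u\|_2^2-C\|a\|\,\|\dot u\|_2 .$$
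So $\Omega(u,a)<0$ implies $\|u\|\le C\|a\|$. In that case $-\Omega(u,a)\le C\|u\|(\|u\|+\|a\|)\le C\|u\|V(a)$. This proves Lemma 2.1.

Call a vector $a\in[0,\infty)^p$ *balanced* if $\sum_i a_i\xi_i=0$. Call a nonzero well $\xi_i$ *balanced* if $a_i>0$ for some balanced $a$. There cannot be exactly one balanced well. If there are exactly two, they have the form (1.4).

**Lemma 2.2.** *(i) If $\sum_i a_iF_i\not\equiv0$ for some balanced vector $a$, then $\rho_*<\infty$. In particular, this is so when $Z$ contains the vectors (1.4) and (1.5) fails.*

*(ii) Suppose that at most two wells are balanced, or that $\rho_*=\infty$. Then there are a symmetric matrix $B(t)$ and a vector $m(t)$, both of class $C^1$, such that*

$$F_i=B\xi_i+m\quad\text{for every balanced well }\xi_i. \tag{2.8}$$

**Proof.** For balanced $a$ and $s>0$ we have

$$\Omega(u,sa)=\Omega(u,0)+s\int\sum_i a_iF_i^Tu\,dt, \tag{2.9}$$

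which gives (i).

To prove (ii), let $X$ be the span of the balanced wells and $P$ the orthogonal projector onto $X$. It suffices to obtain (2.8) with a linear map $B_0(t):X\to\mathbb R^n$ for which $PB_0$ is symmetric on $X$. One then takes $B=B_0P+(B_0P)^T(\mathrm{Id}-P)$.

If no well is balanced, take $B=0$ and $m=0$. If the balanced wells are (1.4), take $m$ from (1.5) and put $B_0\eta=F_1-m$. Then also $B_0\xi_2=F_2-m$.

Now let $\rho_*=\infty$, and take $m=0$. Some balanced vector $a^*$ is positive at all balanced wells. Any linear relation between these wells becomes balanced after a large multiple of $a^*$ is added. By (i), the corresponding $F_i$ satisfy the same relation. So $B_0\xi_i=F_i$ defines a linear map on $X$.

Again using $a^*$, for every $u\in C_c^\infty((0,T),X)$ we find a smooth $a\ge0$, supported on the balanced wells, with $\sum_i a_i\xi_i=\dot u$. Therefore
$$\int\big[q(t,u,0)+u^TB_0\dot u\big]dt\ge0.$$
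As in the derivation of Goh's condition [12], insert $u=\varphi(t)(z_1\cos st+z_2\sin st)$ with $z_1,z_2\in X$. Dividing by $|s|$ and letting $s\to\pm\infty$, we get $\int\varphi^2(z_1^TB_0z_2-z_2^TB_0z_1)\,dt=0$ for every test function $\varphi$. This is the required symmetry, and Lemma 2.2 follows.

## 3. Special variations of the extremal and the increment of the functional on them

Our variations consist of needles of width of order $h^2$, repeated with period $h$. Repeating a needle costs nothing in $W$, so $W$ contributes on the needles only where they change their well.

**Lemma 3.1.** *Let $u\in C_c^\infty((0,T),\mathbb R^n)$, let $a\ge0$ be Lipschitz, and let $\gamma>0$. Then there are admissible functions $x_h$ such that $\|x_h-hu\|=O(h^2)$ and*

$$\limsup_{h\to0}h^{-2}S_h(x_h)\le\Omega(u,a)+V(a)+\gamma. \tag{3.1}$$

**Proof.** Take a partition $0=\tau_0<\dots<\tau_N=T$ and put $\tilde a=a(\tau_l)$ on $[\tau_l,\tau_{l+1})$. Let $b^0=a(0)$ and $b^l=a(\tau_l)-a(\tau_{l-1})$ for $0<l<N$. By the convexity and continuity of $D$, a fine partition gives

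$$\Omega(u,\tilde a)+\sum_l D(\tau_l,b^l)\le\Omega(u,a)+V(a)+\gamma/2. \tag{3.2}$$

Among the minimizers in (2.2) for $D(\tau_l,b^l)$, choose $\pi^l$ with the least sum of entries. By the triangle inequality, no index both sends and receives mass in $\pi^l$. Hence an index $i\ge1$ sends no more than its mass just before $\tau_l$.

Take a sufficiently long interval $[0,\Lambda)$, and give all its points the label $0$. At each time $\tau_l$, and for each pair $i\ne j$, change the label from $i$ to $j$ on a finite union of intervals of total length $\pi^l_{ij}$. The preceding paragraph shows that this is possible. The resulting labels $\kappa(t,s)$ satisfy $|\{s:\kappa(t,s)=i\}|=\tilde a_i(t)$ for $i\ge1$.

For $h<1/\Lambda$, let $\Pi$ be the set of points $t=kh+h^2s\in I$ with $k=0,1,\dots$ and $0\le s<\Lambda$. Put $\hat r=\dot u-\sum_i\tilde a_i\xi_i$, and define

$$\dot x_h(t)=\begin{cases}\xi_{\kappa(kh,s)},& t=kh+h^2s\in\Pi,\\ h\,(\hat r(t)+c_h),& t\in I\setminus\Pi.\end{cases} \tag{3.3}$$

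We make one modification. If $s$ changes its label from $i$ to $j$ at $\tau_l$, then for the first $\nu$ indices $k\ge\tau_l/h$ the velocity runs through $v_1,\dots,v_\nu$, taken from a fixed nearly optimal chain for $d_{ij}(\tau_l)$. The constant $c_h$ is determined by $x_h(T)=0$.

We have $|\Pi|=O(h)$ and
$$\int_{\Pi\cap[0,t]}\dot x_h=h\int_0^t\sum_i\tilde a_i\xi_i+O(h^2).$$
Hence $c_h=O(h)$ and $x_h=hu+O(h^2)$. The increment splits into three parts.

1. If $t\notin\Pi$, then $t-h\notin\Pi$, and the last four arguments of $L$ are $O(h)$. By Taylor's formula these points contribute $h^2\int q(t,u,\hat r)\,dt+o(h^2)$.

2. At the points of $\Pi$ outside the chains, both velocities equal the same $\xi_i$, and $L=hF_i^Tu+O(h^2)$. These points contribute $h^2\int\sum_i\tilde a_iF_i^Tu\,dt+o(h^2)$.

3. If the chains are close enough to optimal, they contribute at most $h^2\big(\sum_lD(\tau_l,b^l)+\gamma/2\big)+o(h^2)$.

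Adding these and using (3.2), we obtain (3.1). This proves Lemma 3.1.

## 4. Estimates for the increment of the functional on arbitrary variations

Fix $\varepsilon>0$, smaller than a third of the least distance between wells. Constants may now depend on $\varepsilon$. Let $x$ be admissible. We write $f^-(t)=f(t-h)$ for any function $f$, and put $\mu=\|x\|$ and $\Delta=x-x^-$.

Define a label $\iota(t)$ recursively. For $t<0$ let $\iota(t)=0$. For $t\in I$ let $\iota(t)=i$ if $|\dot x(t)-\xi_i|\le\varepsilon$, and let $\iota(t)=\iota(t-h)$ if there is no such $i$. Let $\chi_i$ be the indicator of $\{\iota=i\}$, and put

$$\chi=1-\chi_0,\qquad r=\dot x-\xi_\iota,\qquad A_i(t)=\frac1h\int_{t-h}^t\chi_i\,ds,\qquad A=(A_1,\dots,A_p).$$

The *transition set* $\Gamma$ and the number $\alpha$ are defined by

$$\Gamma=\{t\in I:\ \iota\ne\iota^-\ \text{ or }\ |r|>\varepsilon\ \text{ or }\ |r^-|>\varepsilon\},\qquad h\alpha=\int_\Gamma L\,dt,$$

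where $L$ is evaluated along $x$.

**Lemma 4.1.** *Let $\varepsilon$ be sufficiently small, and let $h,\mu$ be sufficiently small depending on $\varepsilon$. Then*

$$\int_\Gamma(1+|\dot x|^2+|\dot x^-|^2)\,dt\le Ch\alpha,\qquad V(A)\le(1+\varepsilon)\alpha, \tag{4.1}$$

*and on $I\setminus\Gamma$*

$$L\ge c(|r|^2+|r^-|^2)+F_\iota^Tx-C\chi|\Delta|-C\mu^2. \tag{4.2}$$

**Proof.** On $\Gamma$, either one of $\dot x,\dot x^-$ is farther than $\varepsilon$ from $Z$, or $|\dot x-\dot x^-|\ge\varepsilon$. So $W\ge c$ there. Using (H3) for large velocities and uniform continuity for bounded ones, we get

$$L\ge c(1+|\dot x|^2+|\dot x^-|^2)\quad\text{on }\Gamma. \tag{4.3}$$

This gives the first inequality in (4.1).

Suppose that $\iota(t-h)=i\ne j=\iota(t)$. Let $\nu\ge1$ be the least integer with $|r(t-\nu h)|\le\varepsilon$. Then $\dot x(t-\nu h)$ is $\varepsilon$-close to $\xi_i$, and $\dot x(t)$ is $\varepsilon$-close to $\xi_j$. The block $\{t,t-h,\dots,t-(\nu-1)h\}$ lies in $\Gamma$. Different points $t$ have disjoint blocks, because $t$ is the only point of its block where $|r|\le\varepsilon$.

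We claim that the sum of $L$ over the block is at least $d_{ij}(t)/(1+\varepsilon)$. We may assume that this sum is at most $d_{ij}(t)$. Then (4.3) bounds $\nu$ and all the velocities involved by $C$. Replacing every term by $W(t,\cdot,\cdot)$ at the same velocities therefore changes the sum by at most $C(h+\mu)$. In the chain
$$\xi_i,\ \dot x(t-\nu h),\ \dots,\ \dot x(t),\ \xi_j$$
the first and last steps together cost at most $C_0\varepsilon^2$, with $C_0$ independent of $\varepsilon$. So the sum is at least $d_{ij}(t)-C_0\varepsilon^2-C(h+\mu)$. The claim follows, since $d_{ij}$ is bounded away from zero.

Now $A(0)=0$, $h\dot A=e_\iota-e_{\iota^-}$ and $D(t,e_j-e_i)\le d_{ij}(t)$. Integrating the claim over $\{\iota\ne\iota^-\}$ gives $hV(A)\le(1+\varepsilon)h\alpha$.

On $I\setminus\Gamma$ we have $W\ge c(|r|^2+|r^-|^2)$. Expanding $L$ in $(x,y)$, we get
$$L=W+L_x^Tx+L_y^Tx^-+O\big(\mu(\mu+|r|+|r^-|)\big),$$
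where $L_x,L_y$ are taken at $(t,0,0,\xi_\iota,\xi_\iota)$. Their sum is $F_\iota$, and both vanish when $\iota=0$. Young's inequality gives (4.2). This proves Lemma 4.1.

We record some consequences. By (2.3) and (4.1), $\|A\|+\|\dot A\|_1\le C\alpha$. By Fubini's theorem,
$$0\le\int_0^t(\chi_i-A_i)\,ds\le hA_i(t)\le Ch\alpha.$$
Hence, for $0\le s\le t\le T$ and every absolutely continuous $f$,

$$\int_s^t\chi\le C\alpha(t-s+h),\qquad \Big|\int(\chi_i-A_i)f\,dt\Big|\le Ch\alpha\big(\|f\|+\|\dot f\|_1\big), \tag{4.4}$$

$$x(t)=\int_0^t\Big(r+\sum_iA_i\xi_i\Big)ds+O(h\alpha). \tag{4.5}$$

Since $|\Gamma|\le Ch\alpha$, integration of (4.2) gives

$$S_h(x)\ge(1-C\mu)h\alpha+c\int_{I\setminus\Gamma}|r|^2+\int\sum_i\chi_iF_i^Tx-C\int\chi|\Delta|-C\mu^2. \tag{4.6}$$

The next lemma shows that the term containing $\Delta$ is negligible.

**Lemma 4.2.** *Consider a sequence of admissible functions for which $h,\mu,\|r\|_2\to0$ and $\alpha$ is bounded. Then $\int\chi|\Delta|\,dt=o(h\alpha)$.*

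**Proof.** The functions $g=\sum_iA_i\xi_i$ are bounded in $BV$, hence precompact in $L_1$. By (4.5) their primitives tend to zero, so $\|g\|_1\to0$. We have $\Delta(t)=hg(t)+\int_{t-h}^tr\,ds$. Apply (4.4) with $f=|g|$ to the first term. Apply Fubini's theorem and the first inequality of (4.4) to the second. This yields
$$\int\chi|\Delta|\,dt\le Ch\alpha\big(\|g\|_1+h\alpha+\|r\|_1\big),$$
which proves Lemma 4.2.

## 5. The radius of the strong minimum: the linear law

Lemma 3.1 bounds the radius from above, and the estimates of Section 4 bound it from below.

**Theorem 5.1.** *Let (H1)–(H4) hold, and let $\rho_*\in(0,\infty]$ be given by (2.6). Then:*

*(i) the extremal $\bar x=0$ is a strong local minimum in (1.1), (1.2) for all sufficiently small $h>0$, and*
$$0<\liminf_{h\to0}\frac{\delta(h)}h\le\limsup_{h\to0}\frac{\delta(h)}h\le\rho_*;$$

*(ii) if at most two wells are balanced, or if $\rho_*=\infty$, then*
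$$\lim_{h\to0}\frac{\delta(h)}h=\rho_*. \tag{5.1}$$

*In particular, $\delta(h)$ has exact order $h$ if and only if $\Omega(u,a)<0$ for some $u\in H^1_0$ and some Lipschitz $a\ge0$.*

**Proof.** We begin with the upper bound. Let $\Omega(u,a)<0$; by density we may take $u\in C_c^\infty$. If $s>V(a)/(-\Omega(u,a))$, then
$$\Omega(su,sa)+V(sa)=s^2\Omega(u,a)+sV(a)<0.$$
Lemma 3.1 gives $\limsup\delta(h)/h\le s\|u\|$. Hence $\limsup\delta(h)/h\le\rho_*$.

For the lower bounds, suppose that $\liminf\delta(h)/h<\rho<\infty$. Choose a sequence $h\to0$ and admissible functions $x$ with $S_h(x)<0$ and $0<\mu\le\rho h$. Fix a small $\varepsilon$. From (4.1), (4.4), (4.6) and $|\Delta|\le2\mu$ we get

$$h\alpha+\|r\|_2^2\le C\big(\mu\min\{\alpha,1\}+\mu^2\big), \tag{5.2}$$

with $C$ independent of $\rho$. So $\alpha$ is bounded, $\|r\|_2\to0$, and Lemma 4.2 applies. Passing to subsequences, we distinguish two cases.

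*Case 1: $\alpha/\mu\to\hat\alpha<\infty$.* By (5.2), $\|r\|_2\le C\mu$. The functions $a_h=A/\mu$ are bounded in $BV$. We may assume that $a_h\to a$ in $L_2$ and $r/\mu\rightharpoonup\hat r$ weakly in $L_2$. By (4.5), $x/\mu$ converges uniformly to a function $u\in H^1_0$ with
$$\|u\|=1,\qquad \dot u=\hat r+\sum_ia_i\xi_i.$$

Let $G$ be the set of $t\in I\setminus\Gamma$ where $\iota=0$ and $|r|,|r^-|\le\sqrt\mu$. By (4.1), (4.4) and Chebyshev's inequality, $|I\setminus G|\le C\mu$. On $G$,
$$L=Q(t,x,x^-,r,r^-)+o(\mu^2+|r|^2+|r^-|^2),$$
where $Q$ is the second-order Taylor polynomial of $L$ at the origin. By (H2), $Q$ is convex in its last two arguments. Both $1_Gr/\mu$ and $1_Gr^-/\mu$ converge weakly to $\hat r$. Therefore
$$\liminf\mu^{-2}\int_GL\,dt\ge\int Q(t,u,u,\hat r,\hat r)\,dt=\int q(t,u,\hat r)\,dt.$$

On $I\setminus(\Gamma\cup G)$ we use (4.2). Its last term contributes $o(\mu^2)$, and the term with $\Delta$ contributes $o(h\alpha)$. By (4.4), $\mu^{-2}\int\chi_iF_i^Tx\to\int a_iF_i^Tu$, while the part of $\int\chi_iF_i^Tx$ over $\Gamma$ is $O(\mu h\alpha)$. Altogether,
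$$0>\mu^{-2}S_h(x)\ge(1-o(1))\frac h\mu\cdot\frac\alpha\mu+\Omega(u,a)-o(1).$$
Combining this with (2.7) and (4.1), we obtain
$$\frac{\hat\alpha}\rho\le-\Omega(u,a)=-\lim\Omega(u,a_h)\le\frac{(1+\varepsilon)\hat\alpha}{\rho_*}.$$
If $\hat\alpha=0$, then $a=0$ and $\Omega(u,0)\le0$, contrary to (H4). So $\hat\alpha>0$, and

$$\rho_*\le(1+\varepsilon)\rho. \tag{5.3}$$

*Case 2: $\alpha/\mu\to\infty$.* Now (5.2) gives $h\alpha\le2C\mu\alpha$, so $\rho\ge1/(2C)$. Together with Case 1 and Lemma 2.1, this proves (i).

Assume the hypothesis of (ii), so that (2.8) holds. We may suppose that $a_h=A/\alpha\to a$ in $L_2$. By (5.2), $\|r\|_2=o(\alpha)$. Dividing (4.5) by $\alpha$, we see that $a(t)$ is balanced for almost every $t$. Hence $\int\chi_i=o(\alpha)$ for every nonzero well that is not balanced. By (2.8),
$$\int\sum_i\chi_iF_i^Tx=\int x^TB(\dot x-r)+\int\chi\,m^Tx+o(\mu\alpha).$$
Since $B$ is symmetric, integration by parts shows that the first integral on the right is $O(\mu^2+\mu\|r\|_2)=o(\mu\alpha)$. Put $\theta=\sum_ia_i$. By (4.4), $\alpha^{-1}\int\chi|m|\to\int\theta|m|$. Dividing (4.6) by $h\alpha$, we get

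$$1\le\rho\int\theta|m|\,dt. \tag{5.4}$$

On the other hand, let $u\in H_0^1$, $\|u\|\le1$ and $s>0$. By (2.7)–(2.9) and (4.1),
$$-\Omega(u,0)-s\int\theta\,m^Tu\,dt=-\lim\Omega(u,sa_h)\le\frac{s(1+\varepsilon)}{\rho_*}.$$
Divide by $s$, let $s\to\infty$, and take the supremum over $u$. This gives $\int\theta|m|\,dt\le(1+\varepsilon)/\rho_*$. With (5.4), we obtain (5.3) again.

Since $\varepsilon$ is arbitrarily small, $\rho_*\le\rho$. This proves (ii) and completes the proof of Theorem 5.1.

For the degeneracy (1.4) considered in [1, 2], the constant $\rho_*$ can be computed under two further inequalities.

**Theorem 5.2.** *Let (H1)–(H4) hold, let $L$ be independent of $t$, and let $Z=\{0,\xi_1,\xi_2\}$ with $\xi_1,\xi_2$ as in (1.4). Suppose that $m=\lambda F_1+(1-\lambda)F_2\ne0$, and put*

$$\sigma=\lambda d_{01}+(1-\lambda)d_{02}. \tag{5.5}$$

*Then:*

*(i) $\delta(h)/h$ converges to a positive limit not exceeding $\sigma/(T|m|)$;*

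*(ii) the limit equals $\sigma/(T|m|)$ if there are a symmetric matrix $B$ with $B\eta=F_1-m$ and a number $\gamma\ge0$ such that*
$$q(u,r)-u^TBr\ge\gamma(|u|^2+|r|^2)\quad\text{for all }u,r\in\mathbb R^n, \tag{5.6}$$
$$|m|\,|d_{01}-d_{02}|\le2\gamma\,|\xi_1-\xi_2|\min\{d_{01},d_{02}\}. \tag{5.7}$$

**Proof.** By Theorem 5.1 the limit is $\rho_*$. Take $a=s(\lambda,1-\lambda)$, so that $V(a)=s\sigma$. Use (2.9), let $s\to\infty$, and then let $u$ approach $-m/|m|$ in $L_1$ with $\|u\|=1$. This proves (i).

Suppose that (5.6), (5.7) hold and $\rho_*<\sigma/(T|m|)$. After scaling, there is a pair with $\Omega(u,a)+V(a)<0$ and $\|u\|\le\sigma/(T|m|)$. Put $\theta=a_1+a_2$, $r=\dot u-\sum_ia_i\xi_i$ and $d=\min\{d_{01},d_{02}\}$. Since $F_i=B\xi_i+m$ and $\int u^TB\dot u=0$, (5.6) gives
$$\Omega(u,a)\ge\gamma(\|u\|_2^2+\|r\|_2^2)-|m|\int\theta|u|\,dt.$$
By (2.4), $d\|\theta\|\le V(a)<|m|\,\|\theta\|\,\|u\|_1$. Therefore $\|u\|_2\ge d/(|m|\sqrt T)$.

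Write $d_{0i}=\sigma+z^T\xi_i$ for $i=1,2$, where $z$ is parallel to $\eta$ and $|z|=|d_{01}-d_{02}|/|\xi_1-\xi_2|$. Averaging (2.4) over $I$ gives $V(a)\ge T^{-1}\int(\sigma\theta-z^Tr)\,dt$. Consequently,
$$\Omega(u,a)+V(a)\ge2\gamma\|u\|_2\|r\|_2-\frac{|z|}{\sqrt T}\|r\|_2\ge\Big(\frac{2\gamma d}{|m|}-|z|\Big)\frac{\|r\|_2}{\sqrt T}\ge0$$
by (5.7). This contradiction proves Theorem 5.2.

**Remark 5.1.** Inequality (5.7) is automatic if $d_{01}=d_{02}$. If (5.6) holds with $\gamma>0$, then (5.7) only requires $|m|$ to be small enough. For $n=1$ the constant in (ii) is $\sigma|\eta|/(T|M|)$, where $M$ is the left side of the necessary condition (1.5).

## 6. The radius of the strong minimum when the equality-type condition holds

In this section $n=1$, the integrand is of class $C^3$ and independent of $t$, and $Z=\{0,\xi_1,\xi_2\}$ with $\xi_1,\xi_2$ as in (1.4). Condition (1.5) then means that $m=0$.

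For small $x$, the graph of $\ell(x,\cdot)$ has a common tangent $v\mapsto U(x)+\psi(x)v$ touching it near $\xi_1$ and $\xi_2$. Precisely, since $\ell_{vv}(0,\xi_i)>0$ and $\xi_1\ne\xi_2$, the implicit function theorem gives $C^2$ functions $U,\psi,\zeta_0,\zeta_1,\zeta_2$ with $U(0)=\psi(0)=0$, $\zeta_i(0)=\xi_i$ and

$$\ell_v(x,\zeta_i)=\psi\quad(i=0,1,2),\qquad \ell(x,\zeta_i)-\psi\zeta_i=U\quad(i=1,2). \tag{6.1}$$

Put $U_1=U_2=U$ and $U_0=\ell(x,\zeta_0)-\psi\zeta_0$. Differentiation gives
$$U'(0)=m,\qquad \psi'(0)=B:=\frac{F_1-F_2}{\xi_1-\xi_2},\qquad U_0(0)=U_0'(0)=0,$$

$$U_0''(0)=K:=\ell_{xx}(0,0)-\frac{(\ell_{xv}(0,0)-B)^2}{\ell_{vv}(0,0)}. \tag{6.2}$$

The inequality $K\ge0$ is a condition of Kelley type [13].

**Theorem 6.1.** *Let (H1)–(H4) and the assumptions of this section hold, let $m=0$, and let $\sigma$ be given by (5.5). Then, as $h\to0$:*

*(i) if $K<0$, then $\delta(h)/h\to\rho_*\in(0,\infty)$; if $K\ge0$, then $\delta(h)/h\to\infty$;*

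*(ii) if $K>0$ and $U\ge0$ near $0$, then $\liminf\delta(h)>0$;*

*(iii) if $K>0$ and $U(x)=\beta x^k+o(x^k)$, where $k\ge2$ is an integer, $\beta\ne0$, and $\beta<0$ when $k$ is even, then*

$$\delta(h)\sim\Big(\frac{\sigma h}{T|\beta|}\Big)^{1/k}. \tag{6.3}$$

**Proof.** *Part (i).* Since $F_i=B\xi_i$, we have $\Omega(u,a)=\int[q(u,r)-Bur]\,dt$ with $r=\dot u-\sum_ia_i\xi_i$. The minimum of the integrand over $r$ is $Ku^2/2$. For smooth $u$, the minimizing $r$ is produced by a smooth $a\ge0$, because $\xi_1\xi_2<0$. So $\rho_*<\infty$ exactly when $K<0$, and Theorem 5.1 applies.

From now on $K>0$. Since $\int\psi(x)\dot x\,dt=0$, we may replace $L$ by $\tilde L=L-\psi(x)v$ in $S_h(x)$ when $\|x\|$ is small.

*The lower estimate.* Put $\omega(\mu)=\max_{|x|\le\mu}(-U(x))$. We show that for every sequence of admissible functions with $h\to0$, $\mu\to0$ and $S_h(x)<0$,

$$\liminf\frac{\omega(\mu)}h\ge\frac\sigma T. \tag{6.4}$$

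We may assume that $\omega(\mu)\le Ch$. We use the notation of Section 4, with $\varepsilon$ so small that the Hessian of $W$ is uniformly positive definite where $|v-\xi_i|,|w-\xi_i|\le2\varepsilon$. Put
$$z=\dot x-\zeta_\iota(x),\qquad \phi_i(x)=-L_w(x,x,\zeta_i(x),\zeta_i(x)),\qquad f=\phi_\iota(x)\,z.$$
Then $\phi_i(0)=0$, $|z-r|\le C|x|$, and $z=f=0$ for $t<0$.

Let $t\notin\Gamma$ and $\iota(t)=i$. Expand $\tilde L$ in $(y,v,w)$ about $(x,\zeta_i(x),\zeta_i(x))$, where $x=x(t)$. The increments are $-\Delta$, $z$ and $z^-+O(\Delta)$. By (6.1) and (H1), at the centre of the expansion
$$\tilde L=U_i(x),\qquad \tilde L_v=-\tilde L_w=\phi_i(x),\qquad |\tilde L_y|\le C(\chi+|x|).$$
Hence
$$\tilde L\ge U_i(x)+\phi_i(x)(z-z^-)+c\big(z^2+(z^-)^2\big)-C(\chi+|x|)|\Delta|-C\Delta^2.$$
Here $\phi_i(x)(z-z^-)=f-f^-+O(|\Delta||z^-|)$, $U_0(x)\ge cx^2$ and $U(x)\ge-\omega(\mu)$. By Young's inequality, on $I\setminus\Gamma$,

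$$\tilde L-f+f^-\ge c(z^2+\chi_0x^2)-\omega(\mu)\chi-C\chi|\Delta|-C\Delta^2. \tag{6.5}$$

By (4.1), the integral of the left side over $\Gamma$ is $(1+O(\mu))h\alpha$.

Let $E=\int_{I\setminus\Gamma}(z^2+\chi_0x^2)\,dt$. By (4.1) and (4.4),
$$\|z\|_2^2\le E+Ch\alpha,\qquad \|\dot x\|_2^2\le C(\alpha+E).$$
Both $\|\Delta\|_2^2$ and $\int_{T-h}^Tx^2$ are at most $h^2\|\dot x\|_2^2$. In particular,
$$\Big|\int(f-f^-)\Big|=\Big|\int_{T-h}^Tf\Big|\le Ch\|\dot x\|_2\|z\|_2\le C\sqrt h\,(h\alpha+E).$$
Integrating (6.5) and using $S_h(x)<0$, we obtain

$$(1-o(1))(h\alpha+cE)<\omega(\mu)\int\chi+C\int\chi|\Delta|. \tag{6.6}$$

The right side is at most $Ch(1+\sqrt{\alpha+E})$. So $\alpha$ and $E/h$ are bounded, and $\|r\|_2\to0$. By Lemma 4.2, the last term in (6.6) can be absorbed on the left:

$$(1-o(1))(h\alpha+cE)<\omega(\mu)\int\chi\le C\omega(\mu)\alpha. \tag{6.7}$$

It follows that $\alpha>0$, $E\le Ch\alpha$ and $h\le C\omega(\mu)\le C\mu^2$. Further,
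$$\|r\|_1\le\|z\|_1+C\|x\|_1\le C(\sqrt{h\alpha}+\mu\alpha).$$
Therefore $c\sqrt h\le\mu\le\|\dot x\|_1\le C(\alpha+h)$. Thus $h=o(\alpha)$ and $\|r\|_1=o(\alpha)$.

The condition $x(T)=0$ now gives $\xi_1\int\chi_1+\xi_2\int\chi_2=o(\alpha)$, that is, $\int\chi_1=\lambda\int\chi+o(\alpha)$. By (4.1), (2.4) and (4.4),
$$(1+\varepsilon)\alpha\ge V(A)\ge\frac1T\int(d_{01}A_1+d_{02}A_2)\,dt=\frac\sigma T\int\chi+o(\alpha).$$
Substituting this in (6.7) gives $\liminf\omega(\mu)/h\ge\sigma/((1+\varepsilon)T)$. Since $\varepsilon$ is arbitrarily small, (6.4) follows.

In case (ii), $\omega(\mu)=0$ for small $\mu$, so no such sequence exists. This proves (ii). In case (iii), $\omega(\mu)\sim|\beta|\mu^k$, and (6.4) gives the lower bound in (6.3).

*The upper estimate in (iii).* Fix $\gamma>0$. Choose $X_*$ with $\beta X_*^k=-(1+2\gamma)\sigma h/T$, and put $s=|X_*|^{1/2}$. Then $s\to0$ and $h=o(|X_*|)$. Let $J=\lfloor T/h\rfloor$ and $t_j=T-(J-j)h$, and call $[t_j,t_{j+1})$ the $j$-th period. Put $x=0$ for $t\le t_0$.

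Fix nearly optimal chains from $0$ to $\xi_1$ and from $0$ to $\xi_2$. By repeating the last term, we may assume that they have the same length $\nu$. During the first $\nu$ periods, let $\dot x$ follow the first chain on the initial part of length $\lambda h$ of each period, and the second chain on the rest. For small $h$ these periods contribute at most $(1+\gamma)\sigma h$ to $\int\tilde L$, and $x(t_\nu)=O(h)$.

Let $X(t)$ be the function on $[t_\nu,T]$ that moves with speed $s$ from $x(t_\nu)$ to $X_*$, stays there, and returns with speed $s$ to reach $0$ at time $T$. The two motions take time $O(s)$. For $j\ge\nu$ put $X_j=X(t_j)$, and for $\nu\le j<J$ define $\lambda_j$ by
$$\lambda_j\zeta_1(X_j)+(1-\lambda_j)\zeta_2(X_j)=(X_{j+1}-X_j)/h.$$
On the $j$-th period let $\dot x=\zeta_1(X_j)$ for a time $\lambda_jh$, and $\dot x=\zeta_2(X_j)$ afterwards. Then $x(t_j)=X_j$, the function $x$ is admissible, and $\|x\|=|X_*|+O(h)$.

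The numbers $X_j$ and their difference quotients have size and total variation $O(s)$. So, with $\lambda_{\nu-1}=\lambda$, we have $\sum_j|\lambda_j-\lambda_{j-1}|=O(s)$. Hence the points $t\ge t_\nu$ at which $\dot x$ and $\dot x^-$ lie near different wells form a set of measure $O(hs)$. They contribute $o(h)$. The other points of the $\nu$-th period contribute $O(h^2)$.

At all remaining points, $\Delta$ and $\dot x-\dot x^-$ are $O(hs)$, and $x-X_j=O(h)$. The $x$-derivative of $\ell-\psi v$ at $(X_j,\zeta_i(X_j))$ equals $U'(X_j)=o(1)$. Therefore $\tilde L=U(X_j)+o(h)$ uniformly at these points. Since $|U(X_j)|\le Ch$, and $X_j=X_*$ outside a time $O(s)$,
$$S_h(x)\le(1+\gamma)\sigma h+TU(X_*)+o(h)=-\gamma\sigma h+o(h)<0.$$
Letting $\gamma\to0$ gives the upper bound in (6.3). This completes the proof of Theorem 6.1.

**Remark 6.1.** If $L$ is real analytic, so is $U$. In the setting of this section, Theorems 5.2 and 6.1 then cover every case except $m=K=0$. Either $\delta(h)$ stays bounded away from zero, or $\delta(h)\sim Ch^{1/k}$ for some integer $k\ge1$ and some $C>0$.

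## 7. Examples and discussion

The first example shows that all the exponents occur.

**Example 7.1.** Let $n=1$, let $k\ge1$ be an integer, and put $\Phi(v)=v^2(v^2-1)^2$ and $g(v)=(5v^3-3v^5)/2$. Consider

$$L=11\big[\Phi(v)+\Phi(w)\big]+\big(g(v)-g(w)\big)^2+x^2(v^2-1)^2-x^kv^2. \tag{7.1}$$

Here $Z=\{0,1,-1\}$, $\lambda=1/2$ and $q(u,r)=u^2+22r^2$.

If $\xi$ is a well nearest to $v$, then $2|g(v)-\xi|\le11\Phi(v)$. For $0\le v\le1/2$ this follows from $0\le2g(v)\le\frac52v^2$. For $v\ge1/2$ it follows from
$$2(1-g(v))=(v-1)^2(3v^3+6v^2+4v+2)\le11(v-1)^2v^2(v+1)^2 .$$
Negative $v$ are covered by symmetry. Since $z^2\ge2|z|-1$, we get $W(v,w)\ge1$ whenever $v$ and $w$ have different nearest wells. Assumptions (H1)–(H4) now follow directly. As $W(\pm1,0)=1$, we also have $d_{01}=d_{02}=\sigma=1$.

For $k=1$ we have $m=-1$, and Theorem 5.2(ii) applies with $B=0$ and $\gamma=0$. For $k\ge2$ we have $m=0$, $\psi=0$, $K=2$ and $U(x)=-x^k+O(x^{2k})$, so Theorem 6.1(iii) applies. Thus, for every $k\ge1$,

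$$\delta(h)\sim(h/T)^{1/k}.$$

At $h=0$ the extremal is not a strong local minimum. Indeed, on any nonnegative admissible sawtooth with slopes $\pm1$ the functional equals $-\int x^k\,dt<0$.

The second example shows that the hypothesis of Theorem 5.1(ii) cannot be omitted.

**Example 7.2.** Let $n=2$ and $Z=\{0,(\pm1,0),(0,\pm1)\}$. Take any smooth $W(v,w)$ satisfying (H2), take $T>2\sum_iW(\xi_i,0)$, and put
$$L=W(v,w)+x_2v_1-x_1v_2+\Lambda|x|^2 .$$
With $r=\dot u-\sum_ia_i\xi_i$ we have
$$\Omega(u,a)\ge c\|r\|_2^2-\frac{\|\dot u\|_2^2}{4\Lambda}.$$
In particular, (H4) holds for large $\Lambda$. Integration by parts gives $\|\dot u\|_2^2\le\|\dot u\|_2\|r\|_2+C\|u\|V(a)$, and so $\|\dot u\|_2^2\le\|r\|_2^2+2C\|u\|V(a)$. The constants do not depend on $\Lambda$. Hence $\rho_*\ge2\Lambda/C$ for large $\Lambda$.

Now let $x$ start at the time $T-\lfloor T/h\rfloor h$ and run counterclockwise, with unit speed, around the square $[0,h/4]^2$. Each circuit takes time $h$, so $W$ vanishes after the first one. The term $x_2v_1-x_1v_2$ gives $-h^2/8$ per circuit. Therefore
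$$S_h(x)=\frac h4\sum_iW(\xi_i,0)-\frac{Th}8+O(h^2)<0$$
for small $h$. Thus $\limsup\delta(h)/h\le\sqrt2/4<\rho_*$ when $\Lambda$ is large. With four balanced wells, loops whose period equals the delay can do better than all the variations of Section 3.

A comparison with earlier work leads to the following conclusions.

(a) The equality-type condition of [1, 2] is not stable under the introduction of a delay. Under (H1)–(H4), an extremal that it rejects at $h=0$ is a strong local minimum for every small $h>0$, with a radius of exact order $h$.

(b) The results of [1, 2] are necessary conditions. Theorems 5.1, 5.2 and 6.1 prove minimality and, under their hypotheses, give the asymptotically exact size of the neighbourhood.

(c) The stabilizing role of transition costs is familiar from [5, 6, 7], but the mechanism here differs in one respect. A surface energy charges for every interface between wells. The delay charges nothing for repeating a pattern with period $h$, however many interfaces the pattern has. For this reason the limit cost $V$ depends only on the variation of the proportions of the wells.

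Three questions remain open: the exact constant when more than two wells are balanced and $\rho_*<\infty$, the rate in the scalar case $m=K=0$, and the case of extremals that themselves change with $h$.
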